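\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A converse to the trace norm bound: minimax excess risk for all
symmetric models of multitask learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer and Pontil showed that linear tasks whose weight matrix has small trace
norm can be learned from few examples each. We prove a converse. For every
class of weight matrices which is invariant under rotations of the input space
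and permutations of the tasks, we determine the minimax excess risk for
Lipschitz losses up to universal constants, under mild conditions on the
parameters. It is given by the radius of the class in one explicit norm. Up to
a logarithm this norm is the infimal convolution of the trace norm with the
norms of pooled and of independent learning, so no other symmetric notion of
task relatedness yields a better bound in terms of the averaged covariance. The
proof uses a weighted inequality for sums of random rank-one operators which
contains neither a dimension nor a logarithm.
\end{abstract}

\section{Introduction}

Learning several tasks together should help when the tasks are related, and
relatedness has been formalized in many ways. The weight vectors of the tasks
may be close to a common mean, fall into a few clusters, span a subspace of low
dimension, or be sparse combinations of shared atoms, and in each case some
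tasks may be exceptions. Maurer and Pontil \cite{MP} proved a dimension-free
excess risk bound under one such condition, a small trace norm. This paper asks
how much can be gained by replacing the trace norm with any other notion of
relatedness, and empirical risk minimization with any other algorithm.

We use the framework of \cite{MP}. Inputs lie in the unit ball of a separable
real Hilbert space $H$, which we take to be infinite dimensional. Task
$t\in[T]=\{1,\dots,T\}$ is a distribution $\mu_t$ of pairs
$(X,Y)\in H\times\R$. The learner receives $n$ examples $(X_i^t,Y_i^t)$ from
each task, all independent. The loss $\ell:\R^2\to[0,\infty)$ is measurable and
$L$-Lipschitz in its first argument, and $\ell(0,Y)$ is integrable. It is not
assumed to be bounded unless we say so. The risk of predictors
$f=(f_1,\dots,f_T)$ and the task averaged covariance operator are
\[
R(f)=\frac1T\sum_{t}\E_{\mu_t}\ell(f_t(X),Y),\qquad
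C=\frac1T\sum_t\E_{\mu_t}Q_X ,
\]
where $Q_xv=\ip{v}{x}x$. A tuple $W=(w_1,\dots,w_T)\in H^T$ stands both for the
predictors $\ip{w_t}{\cdot}$ and for the linear map $H\to\R^T$ which they form.
The trace norm is written $\|\cdot\|_1$ and the operator norm
$\|\cdot\|_\infty$. For losses in $[0,1]$ and the ball $\|W\|_1\le B\sqrt T$,
Theorem 1 of \cite{MP} bounds the excess risk of empirical risk minimization,
apart from a confidence term, by
\begin{equation}\label{eq:MP}
2LB\left(\sqrt{\frac{\|C\|_\infty}{n}}+5\sqrt{\frac{\ln(nT)+1}{nT}}\right).
\end{equation}

Now fix $\lambda>0$ and an arbitrary nonempty class $\cW\subseteq H^T$. The
best guarantee of this kind which holds for $\cW$ is the minimax excess risk
\[
\cE(\cW)=\sup_{\ell}\ \inf_{\hat f}\ \sup_{\mu_1,\dots,\mu_T:\ \|C\|_\infty\le\lambda}
\Big(\E R(\hat f)-\inf_{W\in\cW}R(W)\Big).
\]
The infimum is over all learners, which may be randomized and may return
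nonlinear predictors. We call $\cW$ \emph{symmetric} if
\[
(w_1,\dots,w_T)\in\cW\quad\Longrightarrow\quad(Ow_{\pi(1)},\dots,Ow_{\pi(T)})\in\cW
\]
for every orthogonal operator $O$ on $H$ and every permutation $\pi$. The first
invariance says that membership depends only on the inner products
$\ip{w_s}{w_t}$, as for the regularizers used with kernels \cite{AMP}. The
second says that there is no side information about individual tasks. All the
models mentioned above are symmetric. We do not assume convexity.

Three classical strategies are to pool the tasks, to regularize with the trace
norm, and to learn each task alone. Their combined cost is measured by
\[
N(W)=\inf\Big\{\frac{\|v\|}{\sqrt T}+\sqrt{\frac{\lambda}{T}}\,\|U\|_1
+\frac1T\sum_t\|z_t\|\ :\ w_t=v+u_t+z_t\text{ for all }t\Big\},
\]
where $U=(u_1,\dots,u_T)$. The exact answer needs a weighted version of $N$.
Let $\bar w=\frac1T\sum_tw_t$ and
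$\cA=\{a\in[1,n]^T:\sum_te^{a_t}\le6T\}$, and define
$\Omega=\Omega_1+\Omega_2$ by
\begin{align*}
\Omega_1(W)&=\frac1T\sup_{a\in\cA}\big\|(\sqrt{a_t}\,w_t)_t\big\|_1,\\
\Omega_2(W)&=\frac1T\sup\Big\{\sum_t\sqrt{a_t}\,\ip{w_t-\bar w}{x_t}:\
a\in\cA,\ \|x_t\|\le1,\ \sum_te^{a_t}Q_{x_t}\preceq\lambda TI\Big\}.
\end{align*}
In the lower bounds $\Omega_1$ arises from the unknown rotation and $\Omega_2$
from the unknown assignment of vectors to tasks. The weight $a_t$ is of the
order of the logarithm of the number of tasks among which $w_t$ is hidden. We
write $N(\cW)$ and $\Omega(\cW)$ for the suprema over $W\in\cW$.

\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2>0$ such that the following holds for all
$n,T\ge1$, all $\lambda\in[1/T,1]$ and every symmetric class $\cW$.

(i) We have
\[
c_1\frac{L\,N(\cW)}{\sqrt n}\le\cE(\cW)\le c_2\sqrt{\ln(6T)}\,\frac{L\,N(\cW)}{\sqrt n}.
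\]
If $\|w_t\|\le1$ for all $W\in\cW$ and all $t$, then $\ln(6T)$ may be replaced
by $\ln(e/N(\cW))$.

(ii) If $n\ge\ln(1/\lambda)$, then
\[
c_1\frac{L\,\Omega(\cW)}{\sqrt n}\le\cE(\cW)\le c_2\frac{L\,\Omega(\cW)}{\sqrt n}.
\]
The upper bounds hold for empirical risk minimization over $\cW$. The lower
bounds hold for all $n$, with the absolute loss $\ell(u,y)=L|u-y|$.
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item The theorem shows how far the class in (\ref{eq:MP}) can be enlarged.
Suppose that some learner achieves excess risk of order $LB\sqrt{\lambda/n}$,
the limit of (\ref{eq:MP}) for many tasks, on a symmetric class. Then every
member of the class has the form $w_t=v+u_t+z_t$ with
\[
\|U\|_1=O(B\sqrt T),\qquad\|v\|=O(B\sqrt{\lambda T}),\qquad
\frac1T\sum_t\|z_t\|=O(B\sqrt\lambda).
\]
So only two things can be added to the ball of \cite{MP}: a common vector which
pooling can learn, and perturbations small enough to be learned task by task.

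\item $\Omega$ is a norm and its balls are symmetric classes. Under the
hypothesis of (ii), empirical risk minimization over
$\{\Omega\le\Omega(\cW)\}$ is therefore minimax optimal for $\cW$, up to a
constant. One convex regularizer with one tuning parameter serves all symmetric
classes, including the nonconvex ones.

\item \label{rem:clusters}Let $K\ge2$ divide $T$. Consider the tuples which
consist of $K$ orthonormal vectors, each repeated $T/K$ times, and the much
larger class of all tuples in the unit ball of $H$ which span at most $K$
dimensions. Every symmetric class between these two has minimax excess risk of
order
\[
L\sqrt{\min\{1,K\lambda\}/n},
\]
with no logarithm. Thus clusters, sparse dictionaries and shared subspaces are
equally hard. The computation is in Section \ref{sec:rest}.

\item For other classes the logarithm in (i) is needed. If only $w_1$ is
nonzero, then $N(W)\le\|w_1\|/T$, while
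$\Omega_1(W)\ge\sqrt{\min\{n,\ln(3T)\}}\,\|w_1\|/T$.

\item The number $1/\lambda$ is the effective dimension of the inputs. The
condition $n\ge\ln(1/\lambda)$ does not involve $T$, so (ii) covers the limit
$T\to\infty$ at fixed $n$. Below $\lambda=1/T$ the order of (\ref{eq:MP}) no
longer depends on $\lambda$. Theorem \ref{thm:gram} below concerns the term
which then dominates.

\item \label{rem:bounded}If $L\|w_t\|\le1/2$ throughout $\cW$, the theorem
remains true for losses with values in $[0,1]$. For larger vectors a bounded
loss can saturate, and we do not claim the lower bounds. Theorem
\ref{thm:gram} treats bounded losses at every scale.

\item As in \cite{MP}, the tasks may have different input distributions and
only their averaged covariance is constrained. The lower bounds use this
freedom. If every task's own covariance is small, better bounds can exist: for
sparse dictionaries, \cite{MPR14} obtains a limit with $\ln K$ in place of $K$.
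Remark \ref{rem:clusters} shows that such a bound cannot hold in terms of
$\|C\|_\infty$.
\end{enumerate}

Independent learning of vectors in the unit ball has excess risk of order
$L/\sqrt n$. Remark 5 of \cite{MP} shows that multitask learning does better
when the tasks share a subspace whose dimension is small compared to that of
the inputs. An approximate form of this condition is also necessary. Put
\[
\Delta(W)=\inf_{E}\Big(\sqrt{\lambda\dim E}+\frac1T\sum_t\operatorname{dist}(w_t,E)\Big),
\]
where $E$ runs over the finite dimensional affine subspaces of $H$.

\begin{corollary}\label{cor:iff}
Consider any sequence of parameters $n$, $T\to\infty$, $\lambda\in[1/T,1]$ and
of symmetric classes $\cW$ with all $\|w_t\|\le1$. Then
$\cE(\cW)=o(L/\sqrt n)$ if and only if $\sup_{W\in\cW}\Delta(W)\to0$.
\end{corollary}

Permutation invariance is not needed for the second term of (\ref{eq:MP}). Fix
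$W$ and let $\mathcal{O}(W)=\{(Ow_t)_t:O\text{ orthogonal}\}$. A learner for
this class knows all the inner products $\ip{w_s}{w_t}$ in advance.

\begin{theorem}\label{thm:gram}
Let task $t$ have $n_t\ge1$ examples, let $\lambda\ge1/(2T\min_tn_t)$, and admit
only losses with values in $[0,1]$ in the definition of $\cE$. Then for every
$W\in H^T$ and every $L$ we have
$\frac18\Psi(W)\le\cE(\mathcal{O}(W))\le2\Psi(W)$, where
\[
\Psi(W)=\frac1T\min_{A\subseteq[T]}
\Big(T-|A|+L\big\|(w_t/\sqrt{n_t})_{t\in A}\big\|_1\Big).
\]
\end{theorem}

For unequal samples of average size $\bar n$, Remark 7 of \cite{MP} proposes to
weight $w_t$ by $\sqrt{\bar n/n_t}$. If the weighted trace norm equals
$B\sqrt T$, the choice $A=[T]$ gives $LB/\sqrt{\bar nT}$. So these weights, and
the second term of (\ref{eq:MP}) without its logarithm, are forced by each
single matrix $W$. The only possible saving is to abandon some of the tasks.

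The lower bounds come from problems whose solution is a hidden permutation or
rotation of the given $W$. To match them we need more than the operator norm of
the Rademacher matrix which is estimated in \cite{MP}. Theorem
\ref{thm:weighted} below describes this matrix row by row.

\section{Earlier work}

Upper bounds for particular models of relatedness go back to Baxter
\cite{Baxter}. Linear models are treated in \cite{AZ,M06,KST,MP}, and
dictionaries and more general representations in \cite{MPR14,MPR16}. The three
ingredients of $N$ are familiar as regularizers. A common vector with
individual corrections appears in \cite{EP}, the trace norm in \cite{AEP}, and
the sum of a low rank and a group sparse matrix in \cite{CZY}. The weights
$\sqrt{a_t}$ play the role of the sorted weights of Slope \cite{BLT}.

The lower bounds known to us concern one model at a time. In \cite{MPR16} there
is a lower bound for equivariant learners which treat half-space tasks
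independently. In \cite{Yousefi} the local Rademacher complexities of several
norm balls are bounded from below, which does not in itself bound the risk of
an arbitrary learner. In well-specified finite dimensional models, minimax
bounds are known for group sparsity \cite{Lounici}, low rank \cite{RT},
approximately shared representations with outlier tasks \cite{TGF}, and the
estimation of a shared subspace \cite{CCK}. We know of no earlier result which
determines the risk of every symmetric class, or shows that a small trace norm
is necessary. The upper bound in Theorem \ref{thm:gram} is essentially the
bound of \cite{M06} for graph regularization, with the best coupling of the
tasks. Its lower bound uses the standard shattering argument.

The inequalities of Rudelson \cite{Rud}, Oliveira \cite{Ol} and Tropp
\cite{Tropp}, and Theorems 7 and 8 of \cite{MP}, contain the logarithm of a
dimension or of the number of summands. Later versions contain that of an
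intrinsic dimension \cite{HKZ,MR}. For matrices with independent entries it is
known that the norm can be reduced by deleting or reweighting a small part of
the matrix \cite{FO,LLV,RV}. Theorem \ref{thm:weighted} is a result in this
spirit for independent rows with arbitrary covariances, which treats all scales
at once. Its starting point, Lemma \ref{lem:select}, is a variant of the
barrier method of \cite{BSS}, and we claim no novelty for that technique.
Random barriers appear in \cite{SV}, operator valued barriers in \cite{CMP},
and the power potential with the Lieb--Thirring inequality in \cite{ALO,LS}.
We also use decoupling by a random partition, as in \cite{BT}.

\section{Notation and Tools}

The letter $c$ denotes positive universal constants which may change from line
to line, and $\preceq$ is the usual order of self-adjoint operators. The
inequality $\sum_tQ_{x_t}\preceq\beta I$ holds if and only if
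$\|\sum_t\alpha_tx_t\|^2\le\beta\sum_t\alpha_t^2$ for all real $\alpha_t$. Trace
duality reads
\begin{equation}\label{eq:dual}
\|W\|_1=\max\Big\{\sum_t\ip{w_t}{u_t}:\sum_tQ_{u_t}\preceq I\Big\}.
\end{equation}
The trace norm does not increase if the $w_t$ are multiplied by numbers in
$[0,1]$, or replaced by $w_t-\bar w$, or replaced by $\bar w$. Since
$(1,\dots,1)\in\cA$, and by Jensen's inequality,
\begin{equation}\label{eq:basic}
\sqrt T\,\|\bar w\|\le\|W\|_1\le T\,\Omega_1(W),\qquad
\sum_ta_t\le2T\quad\text{for }a\in\cA.
\end{equation}

We quote three facts. Let $\sigma_i$ and $\sigma_i^t$ be independent uniform
signs. By symmetrization and contraction (see \cite{BM} and Section 5 of
\cite{MP}), a minimizer $\hat W$ of the task averaged empirical risk over a
bounded class $\cW$ satisfies
\begin{equation}\label{eq:rad}
\E R(\hat W)-\inf_{W\in\cW}R(W)\le\frac{2L}{T}\,\E\sup_{W\in\cW}
\sum_t\frac1{n_t}\sum_{i=1}^{n_t}\sigma_i^t\ip{w_t}{X_i^t}.
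\end{equation}
If there is no minimizer, approximate minimizers are used. By Lemma 9 of
\cite{MP}, if $V=\sum_{i=1}^n\sigma_ix_i$ with $\|x_i\|\le b$, then
\begin{equation}\label{eq:moments}
\E\big[\|V\|^{2m}Q_V\big]\preceq(m+1)!\,(2nb^2)^m\,\E Q_V\qquad(m=0,1,\dots).
\end{equation}
Finally, for positive semidefinite matrices and integers $p\ge1$, the
Lieb--Thirring inequality (\cite{Bhatia}, Section IX.2) states that
\begin{equation}\label{eq:LT}
\tr\big(M^{1/2}AM^{1/2}\big)^p\le\tr(M^pA^p).
\end{equation}

Let $\Omega'=\Omega_1'+\Omega_2'$ be defined like $\Omega$, but without the
restriction $a_t\le n$. Clearly $\Omega\le\Omega'$.

\begin{lemma}\label{lem:compare}
Let $\lambda\ge1/T$. Then $N\le2\Omega$ and $\Omega'\le3\sqrt{\ln(6T)}\,N$. If
$W\neq0$ and all $\|w_t\|\le1$, then $N(W)\le1$ and
$\Omega'(W)\le10N(W)\sqrt{\ln(e/N(W))}$.
\end{lemma}

\begin{proof}
The dual of a maximum of two norms is the infimal convolution of their duals.
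Hence the supremum of $\sum_t\ip{w_t-\bar w}{x_t}$ over $\|x_t\|\le1$ and
$\sum_tQ_{x_t}\preceq\lambda TI$ equals the infimum of
$\sqrt{\lambda T}\|U\|_1+\sum_t\|z_t\|$ over $w_t-\bar w=u_t+z_t$. Taking all
$a_t=1$ shows that it is at most $\sqrt e\,T\Omega_2(W)$. With $v=\bar w$ and
(\ref{eq:basic}) we obtain $N\le\Omega_1+\sqrt e\,\Omega_2\le2\Omega$.

For the other bounds fix $\Lambda\ge1$ and consider first the tasks with
$a_t\le\Lambda$. They contribute at most
$\sqrt\Lambda\|W\|_1/T\le\sqrt\Lambda N(W)$ to $\Omega_1'$, because
$\lambda\ge1/T$. In $\Omega_2'$ their vectors $x_t'=\sqrt{a_t}x_t$ satisfy
$\|x_t'\|\le\sqrt\Lambda$ and $\sum_tQ_{x_t'}\preceq\lambda TI$. Centering
removes $v$, does not increase $\|U\|_1$ and at most doubles $\sum_t\|z_t\|$, so
these tasks contribute at most $2\sqrt\Lambda N(W)$ to $\Omega_2'$. For
$\Lambda=\ln(6T)$ there are no other tasks. In general
\[
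\frac1T\sum_{t:\,a_t>\Lambda}\sqrt{a_t}\le\sqrt\Lambda e^{-\Lambda}\,\frac1T\sum_te^{a_t}
\le6\sqrt\Lambda e^{-\Lambda}.
\]
If all $\|w_t\|\le1$, it follows that
$\Omega'(W)\le\sqrt\Lambda(3N(W)+18e^{-\Lambda})$. The choice $z_t=w_t$ gives
$N(W)\le1$, and we take $\Lambda=\ln(e/N(W))$.
\end{proof}

\begin{lemma}\label{lem:rotate}
Let $e_1,\dots,e_k$ be orthonormal, let $\sum_{j=1}^kQ_{z_j}\preceq I$, and let
$W\in H^T$. There is an orthogonal operator $O$ with
$\ip{Ow_t}{e_j}=\ip{w_t}{z_j}$ for all $t$ and $j$.
\end{lemma}

\begin{proof}
The Gram matrix $\Gamma$ of the $z_j$ satisfies $\Gamma\preceq I$. As $H$ is
infinite dimensional, there are vectors $z_j'$ with Gram matrix $I-\Gamma$ which
are orthogonal to all the $w_t$ and $z_i$. The vectors $z_j+z_j'$ are
orthonormal, and we let $O$ map them to the $e_j$.
\end{proof}

\section{Weighted sums of random operators}

In this section $V_1,\dots,V_T$ are independent random vectors in a Euclidean
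space of arbitrary finite dimension, and $\xi_t=\|V_t\|^2$.

\begin{theorem}\label{thm:weighted}
There is a universal constant $c_0\ge1$ with the following property. Suppose
that $\kappa\ge1$ and
\[
\sum_t\E\big[e^{5\xi_t}Q_{V_t}\big]\preceq\kappa I,\qquad
\sum_t\E\big[e^{5\xi_t}\xi_t\big]\le T.
\]
Then there are random numbers $b_t\ge1+\xi_t$, functions of $V_1,\dots,V_T$,
such that
\[
\E\sum_te^{b_t}\le c_0T\qquad\text{and}\qquad
\sum_t\frac{Q_{V_t}}{\kappa e^{-\xi_t}+b_t}\preceq c_0I\quad\text{almost surely.}
\]
\end{theorem}

To compare this with the usual bounds, put $\Theta=\ln(\frac1T\sum_te^{b_t})$,
so that $\E e^\Theta\le c_0$. The Gibbs variational inequality gives,
simultaneously for all unit vectors $\alpha\in\R^T$,
\[
\Big\|\sum_t\alpha_tV_t\Big\|^2\le
c_0\Big(\kappa+\Theta+\sum_t\alpha_t^2\ln(T\alpha_t^2)\Big).
\]
The last sum is at most $\ln T$, which recovers the familiar estimate
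$\E\|\sum_tQ_{V_t}\|_\infty\le c(\kappa+\ln T)$. The logarithm is thus replaced
by a relative entropy, and it is paid in full only by vectors $\alpha$ with
substantial mass on few coordinates.

The proof begins with a selection procedure for a single scale.

\begin{lemma}\label{lem:select}
Let $\Gamma_t=\E[e^{\xi_t}Q_{V_t}]$ satisfy $\sum_t\Gamma_t\preceq\nu I$ and
$\sum_t\tr\Gamma_t\le\tau$, and let $p\ge1$ be an integer. There is a rule,
depending on $V_1,\dots,V_T$, which accepts or rejects each index, such that
\[
\sum_{t\ \mathrm{accepted}}Q_{V_t}\preceq(24p+3\nu)I,
\]
and the expected number of rejected indices is at most $3\tau e^{-p}$.
\end{lemma}

\begin{proof}
Put $u=24p$ and $D_0=I$. For $t=1,\dots,T$ let
$M_t=(D_{t-1}+3\Gamma_t/u)^{-1}$, and accept $t$ if
\[
\xi_t\le p\qquad\text{and}\qquad\ip{M_tV_t}{V_t}\le e\max\{1,\xi_t\}.
\]
Set $D_t=M_t^{-1}-Q_{V_t}/u$ if $t$ is accepted and $D_t=M_t^{-1}$ otherwise. On
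acceptance $z=\ip{M_tV_t}{V_t}/u$ is at most $1/2$ and
$D_t\succeq(1-z)M_t^{-1}$. Hence $D_t\succeq2^{-t}I$, so the inverses exist and
are bounded. The inequality $D_T\succeq0$ gives the first assertion.

The function $\Phi(D)=\tr D^{-p}$ is convex on positive definite matrices, with
gradient $-pD^{-p-1}$. With $\gamma_t=\tr(M_t^{p+1}\Gamma_t)$, its tangents at
$M_t^{-1}$ and at $I$ give
\begin{equation}\label{eq:tangent}
\Phi(M_t^{-1})\le\Phi(D_{t-1})-\frac{3p}{u}\gamma_t,\qquad
\Phi(D_T)\ge\Phi(I)-\frac{3p}{u}\tau .
\end{equation}
Suppose that $t$ is accepted and $V_t\ne0$. Let $P$ be the orthogonal
projection onto the line through $M_t^{1/2}V_t$. Then
$D_t^{-1}=M_t^{1/2}(I-zP)^{-1}M_t^{1/2}$, and (\ref{eq:LT}) yields
\[
\Phi(D_t)-\Phi(M_t^{-1})\le\big((1-z)^{-p}-1\big)\tr(M_t^pP)
\le\frac pu(1-z)^{-p-1}\ip{M_t^{p+1}V_t}{V_t}.
\]
Here $(1-z)^{-p-1}\le e^{4pz}\le e^{(1+\xi_t)/2}\le2e^{\xi_t}$. In all other
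cases the left side is zero. Since $M_t$ is independent of $V_t$, the left side
has expectation at most $(2p/u)\E\gamma_t$. Summing over $t$ and using
(\ref{eq:tangent}) we get $\sum_t\E\gamma_t\le3\tau$.

The first acceptance condition fails with probability at most
$e^{-p}\tr\Gamma_t$. If the second fails, Jensen's inequality gives
\[
\ip{M_t^{p+1}V_t}{V_t}\ge\xi_t^{-p}\ip{M_tV_t}{V_t}^{p+1}\ge e^{p+1},
\]
which has probability at most $e^{-p-1}\E\gamma_t$. The expected number of
rejections is therefore at most $(1+3/e)\tau e^{-p}$.
\end{proof}

Adding the bounds of the lemma over the scales $p=2^j$ would lose a factor
equal to the number of scales. To avoid this we run a second selection, which
limits the correlation between vectors of different scales.\medskip

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Let $i(t)$ be the least integer $j\ge0$ with $2^j\ge\kappa e^{-2\xi_t}$, and let
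$V_t^j=V_t\mathbf{1}\{i(t)\le j\}$. When $i(t)\le j$ we have
$1\le4^je^{4\xi_t}/\kappa^2$, so
\begin{equation}\label{eq:nu}
\sum_t\E\big[e^{\xi_t}Q_{V_t^j}\big]\preceq\nu_jI,\qquad
\nu_j=\min\{\kappa,4^j/\kappa\}.
\end{equation}
Note that $\nu_j\le2^j$ and $\sum_j2^{-j}\nu_j\le4$. For now fix a set
$F\subseteq[T]$, and call $F$ and $F^c$ the two sides.

\emph{First selection.} On each side separately, and for each $j\ge0$, apply
Lemma \ref{lem:select} with $p=2^j$ to the vectors $V_t^j$. The expected number
of rejections at level $j$, on both sides together, is at most $3Te^{-2^j}$. Let
$k(t)$ be the least level $j\ge i(t)$ at which $t$ is accepted. It is almost
surely finite. On each side the sum of the $Q_{V_t}$ with $k(t)=j$ has norm at
most $27\cdot2^j$, and so on each side
\begin{equation}\label{eq:first}
\sum_{t:\,k(t)\le j}Q_{V_t}\preceq54\cdot2^jI.
\end{equation}
Call $t$ \emph{regular} if $k(t)=i(t)$ and \emph{exceptional} otherwise. If
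$i(t)=j\ge1$, then $2^{j-1}<\kappa$ and
$\kappa e^{-\xi_t}>\sqrt{\kappa2^{j-1}}$. Hence on each side
\begin{equation}\label{eq:regular}
\sum_{t\ \mathrm{regular}}\frac{Q_{V_t}}{\kappa e^{-\xi_t}+1}\preceq
27\Big(1+\sum_{j\ge1:\,2^{j-1}<\kappa}\frac{2^j}{\sqrt{\kappa2^{j-1}}}\Big)I\preceq cI.
\end{equation}
An exceptional $t$ was rejected at level $k(t)-1$. So the expected number of
exceptional $t$ with $k(t)>j$ is at most $6Te^{-2^j}$.

\emph{Second selection.} Let $P_j$ be the orthogonal projection onto the span of
those $V_s$ with $s\in F$ exceptional and $k(s)>j$. It depends only on
$(V_s)_{s\in F}$. Conditionally on these vectors, apply Lemma \ref{lem:select}
with $p=1$ to $(P_jV_t^j)_{t\in F^c}$. By (\ref{eq:nu}) we may take $\nu=\nu_j$
and $\tau=2^j\operatorname{rank}P_j$. Do the same with the sides exchanged. The
expected number of rejections at level $j$ is at most $c2^jTe^{-2^j}$. For
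exceptional $t$ let $m(t)$ be the least level $j\ge k(t)$ at which $t$ is
accepted in this second selection. It is again almost surely finite. Whenever
$m(t)$ appears below, $t$ is understood to be exceptional. By construction
\begin{equation}\label{eq:second}
\sum_{t\in F^c:\,m(t)=j}Q_{P_jV_t}\preceq(24+3\nu_j)I,
\end{equation}
and likewise with the sides exchanged. If $m(t)=j+1$, then $t$ was rejected at
level $j$ in one of the two selections. Therefore
\begin{equation}\label{eq:count}
\E\,|\{t:m(t)=j+1\}|\le c2^jTe^{-2^j}\qquad(j\ge0).
\end{equation}

\emph{The weights.} Put $b_t^F=1+\xi_t$ for regular $t$ and
$b_t^F=1+\xi_t+2^{m(t)}/8$ for exceptional $t$. We have
$\sum_t\E e^{2\xi_t}\le3T$, because $e^{2\xi}\le1+2\xi e^{2\xi}$. From
$e^{x+y}\le e^{2x}+e^{2y}$ and (\ref{eq:count}) we obtain
\[
\E\sum_te^{b_t^F}\le cT+cT\sum_{j\ge0}2^je^{-2^j}e^{2^{j-1}}\le cT.
\]
Let $\E_F$ be the uniform average over all subsets $F\subseteq[T]$, and define
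$b_t=\E_Fb_t^F$. By Jensen's inequality $\E\sum_te^{b_t}\le cT$.

\emph{The norm.} Fix a realization of the $V_t$. Put
$\omega_t=\kappa e^{-\xi_t}+b_t$ and
$Z=\|\sum_tQ_{V_t}/\omega_t\|_\infty^{1/2}$. Choose $\alpha\in\R^T$ with
$\sum_t\omega_t\alpha_t^2=1$ and $\|\sum_t\alpha_tV_t\|=Z$. For
$A\subseteq[T]$ write $y(A)=\sum_{t\in A}\alpha_tV_t$, so that $\|y(A)\|\le Z$.
Since $\xi_t\le\omega_t$,
\begin{equation}\label{eq:decouple}
Z^2=\sum_t\alpha_t^2\xi_t+4\,\E_F\ip{y(F)}{y(F^c)}\le1+4\,\E_F\ip{y(F)}{y(F^c)}.
\end{equation}
Let $r_F^2=\sum_t(\kappa e^{-\xi_t}+b_t^F)\alpha_t^2$. Then $\E_Fr_F^2=1$ and
$\sum_t2^{m(t)}\alpha_t^2\le8r_F^2$. We claim that
\begin{equation}\label{eq:claim}
\ip{y(F)}{y(F^c)}\le c\,(Zr_F+r_F^2).
\end{equation}
Let $A$ and $A'$ be the sets of exceptional indices in $F$ and $F^c$. Then
\[
\ip{y(F)}{y(F^c)}=\ip{y(F\setminus A)}{y(F^c)}+\ip{y(A)}{y(F^c\setminus A')}
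+\ip{y(A)}{y(A')}.
\]
The first two terms are at most $cZr_F$ by (\ref{eq:regular}). The third is a
sum over pairs $(s,t)\in A\times A'$, and we first treat the pairs with
$k(s)\ge k(t)$.

Those with $k(s)>m(t)$ are grouped by $j=m(t)$. The vector $y(A\cap\{k>j\})$
lies in the range of $P_j$ and has norm at most $Z$. By (\ref{eq:second}) and
the Cauchy--Schwarz inequality these pairs contribute
\begin{align*}
\sum_j\ip{y(A\cap\{k>j\})}{P_j\,y(A'\cap\{m=j\})}
&\le Z\sum_j\sqrt{24+3\nu_j}\,\Big(\sum_{m(t)=j}\alpha_t^2\Big)^{1/2}\\
&\le Z\Big(\sum_j\frac{24+3\nu_j}{2^j}\Big)^{1/2}\sqrt8\,r_F\le cZr_F.
\end{align*}
Those with $k(t)\le k(s)\le m(t)$ are grouped by $j=k(s)$. By (\ref{eq:first})
they contribute
\[
\sum_j\ip{y(A\cap\{k=j\})}{y(A'\cap\{k\le j\le m\})}
\le54\sum_j2^j\sum_{m(t)\ge j}\alpha_t^2\le108\sum_t2^{m(t)}\alpha_t^2,
\]
which is at most $cr_F^2$. The pairs with $k(s)<k(t)$ are treated in the same
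way with the sides exchanged. This proves (\ref{eq:claim}). Now
(\ref{eq:decouple}) gives $Z^2\le1+c(Z+1)$, and so $Z\le c$.
\end{proof}

\section{Two lower bounds}

In this section the loss is $\ell_h(u,y)=\min\{h,L|u-y|\}$ with $h=1$ or
$h=\infty$. Both are metrics on $\R$, and we use the triangle inequality
freely. The first lemma hides a rotation.

\begin{lemma}\label{lem:shatter}
Let task $t$ have $n_t$ examples, and let $W\in H^T$ and
$\sum_tQ_{u_t}\preceq I$. For every learner there are distributions with
$\|C\|_\infty=1/(2T\min_tn_t)$ under which some member of $\mathcal{O}(W)$ has
risk zero and
\[
\E R(\hat f)\ge\frac1{4T}\sum_t\min\Big\{h,\frac{L|\ip{w_t}{u_t}|}{\sqrt{n_t}}\Big\}.
\]
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_{tj}$ and independent uniform signs $\sigma_{tj}$,
for $t\in[T]$ and $j\le2n_t$. Put $z_{tj}=\sigma_{tj}u_t/\sqrt{2n_t}$. Task $t$
draws one of its $2n_t$ vectors $e_{tj}$ uniformly and gives it the label
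$y_{tj}=\ip{w_t}{z_{tj}}$. Since $\sum_{t,j}Q_{z_{tj}}=\sum_tQ_{u_t}\preceq I$,
Lemma \ref{lem:rotate} provides a member of $\mathcal{O}(W)$ with risk zero. At
least half of the inputs of each task are absent from the sample. At such an
input the sign is independent of the sample, so the expected loss is at least
$\frac12\ell_h(y_{tj},-y_{tj})$. The bound therefore holds on average over the
signs, and hence for some choice of them.
\end{proof}

The second lemma hides one special task in each of several blocks of tasks.

\begin{lemma}\label{lem:hide}
Let $a_s\in[1,n]$ for $s$ in a finite set $S$, and let $G_s\subseteq[T]$ be
disjoint blocks of sizes $m_s=\lceil e^{a_s/2}\rceil$. To each task $t$ in a
block attach an input $x^t$ in the unit ball and two labels $y_t^0,y_t^1$, with
$\sum_tQ_{x^t}\preceq\lambda TI$. Suppose that for every choice of tasks
$J_s\in G_s$ there is $W'\in\cW$ such that, for all $s\in S$ and $t\in G_s$, the
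prediction $\ip{w_t'}{x^t}$ is $y_t^1$ if $t=J_s$ and $y_t^0$ otherwise. Then for
every learner there are distributions with $\|C\|_\infty\le\lambda$ and
\[
\E R(\hat f)-\inf_{W\in\cW}R(W)\ge\frac1{40T\sqrt n}\sum_{s\in S}
\frac{\sqrt{a_s}}{m_s}\sum_{t\in G_s}\ell_h(y_t^0,y_t^1).
\]
\end{lemma}

\begin{proof}
Draw the $J_s$ independently and uniformly, and put
$\varepsilon_s=\frac1{10}\sqrt{a_s/n}$. An example of task $t\in G_s$ is
$(x^t,y_t^\beta)$, where the bit $\beta$ equals $1$ with probability
$(1+\varepsilon_s)/2$ if $t=J_s$ and $(1-\varepsilon_s)/2$ otherwise. We let the
learner see the bits. Tasks outside the blocks have input and label zero. The
tuple $W'$ predicts the more likely label $y_t^*$ on each task. By the triangle
inequality, a prediction $u$ on task $t\in G_s$ exceeds its expected loss by at
least $\varepsilon_s\ell_h(u,y_t^*)$.

Fix a block and drop the index $s$. Let $q_t$ be the posterior probability of
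$J=t$, which depends only on the bits of this block. Then
\[
\E\,\ell_h(\hat f_t(x^t),y_t^*)\ge\ell_h(y_t^0,y_t^1)\,\E\min\{q_t,1-q_t\}
\ge\ell_h(y_t^0,y_t^1)\,\frac{1-\E\max_rq_r}{m}.
\]
The second step holds because the $q_t$ are identically distributed and
$\sum_t\min\{q_t,1-q_t\}\ge1-\max_rq_r$. It remains to show that
$\E\max_rq_r\le3/4$.

Let $\E_0$ refer to the law under which all bits of the block have mean
$(1-\varepsilon)/2$, and let $\rho_t$ be the likelihood ratio of the hypothesis
$J=t$ with respect to it. Then
\[
\E_0(\rho_t-1)^2=\Big(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\Big)^n-1
\le e^{a/20}-1\le\frac a{20}e^{a/20}.
\]
Since $\max_t\rho_t\le1+(\sum_t(\rho_t-1)^2)^{1/2}$ and
$m\ge\max\{2,e^{a/2}\}$, we get
\[
\E\max_rq_r=\frac1m\E_0\max_t\rho_t\le\frac12+\Big(\frac a{20}e^{-9a/20}\Big)^{1/2}
\le\frac12+\frac1{3\sqrt e}<\frac34 .
\]
The asserted bound thus holds on average over the $J_s$, and hence for some
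choice of them.
\end{proof}

\section{Proof of Theorem \protect\ref{thm:main}}

We prove the lower bound in (ii) for all $n$, and the upper bound both with
$\Omega$ when $n\ge\ln(1/\lambda)$ and with $\Omega'$ for all $n$. Part (i) then
follows from Lemma \ref{lem:compare}, since $\eta\sqrt{\ln(e/\eta)}$ increases
on $(0,1]$.\medskip

\textbf{The lower bound.} Fix $W\in\cW$ and use the loss $\ell_\infty$. If
$T<130$, Lemma \ref{lem:compare} gives $\Omega(W)\le c\|W\|_1/T$, and the claim
follows from Lemma \ref{lem:shatter} and (\ref{eq:dual}). So let $T\ge130$. Fix
$a\in\cA$ and put $m_s=\lceil e^{a_s/2}\rceil$. Then
\[
m_s\le e^{a_s},\qquad m_s+1\le\sqrt{6T}+2\le T/4,\qquad\sum_s(m_s+1)\le5T.
\]

We choose the blocks at random. Put each index into a set $S_0$ independently
with probability $1/20$. If $\sum_{s\in S_0}(m_s+1)\le T$, let $S=S_0$ and draw
disjoint blocks $G_s\subseteq[T]\setminus S$ of sizes $m_s$, $s\in S$, uniformly
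at random. Otherwise let $S=\emptyset$. Fix $s\ne t$. Conditionally on
$s\in S_0$ and $t\notin S_0$, the sum over $S_0$ has expectation at most $T/2$,
so it is at most $T$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:blocks}
\Pr\{s\in S\}\ge\frac1{50},\qquad\Pr\{s\in S,\ t\in G_s\}\ge\frac{m_s}{50T}.
\end{equation}
Given tasks $J_s\in G_s$, let $\pi$ be the product of the disjoint
transpositions $(s\ J_s)$, $s\in S$. We apply Lemma \ref{lem:hide} in two ways
to each realization of the blocks, and then average with (\ref{eq:blocks}).

First let $(x_s)$ be admissible, together with $a$, in the definition of
$\Omega_2$. For $t\in G_s$ take
\[
x^t=x_s,\qquad y_t^0=\ip{w_t}{x_s},\qquad y_t^1=\ip{w_s}{x_s}.
\]
The covariance condition holds because $m_s\le e^{a_s}$, and
$W'=(w_{\pi(t)})_t$ makes the required predictions. Hence
\[
\cE(\cW)\ge\frac{L}{2000\,T\sqrt n}\sum_s\sqrt{a_s}\,\frac1T\sum_t|\ip{w_s-w_t}{x_s}|
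\ge\frac{L}{2000\,T\sqrt n}\sum_s\sqrt{a_s}\,\ip{w_s-\bar w}{x_s}.
\]

Next let $\sum_sQ_{u_s}\preceq I$, and let $e_1,\dots,e_T$ be orthonormal. For
$t\in G_s$ take
\[
x^t=e_t,\qquad y_t^0=0,\qquad y_t^1=\ip{w_s}{u_s}.
\]
The covariance condition holds because $\lambda T\ge1$. Apply Lemma
\ref{lem:rotate} with $z_{J_s}=u_s$ for $s\in S$ and all other $z_t=0$. Then
$W'=(Ow_{\pi(t)})_t$ makes the required predictions, and
\[
\cE(\cW)\ge\frac{L}{2000\,T\sqrt n}\sum_s\sqrt{a_s}\,|\ip{w_s}{u_s}|.
\]
Taking suprema in the two bounds and using (\ref{eq:dual}) gives
$\cE(\cW)\ge L\Omega(W)/(4000\sqrt n)$.

In all these constructions the two possible labels of an input differ by at
most $2\max_t\|w_t\|$. If $L\|w_t\|\le1/2$ for all $t$, the same bounds therefore
hold for $\ell_1$. This proves Remark \ref{rem:bounded}.\medskip

\textbf{The upper bound.} Let $n\ge\ln(1/\lambda)$ and
$r=\Omega(\cW)<\infty$, so that $\cW$ is bounded. Put
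\[
V_t=\frac1{4\sqrt n}\sum_{i=1}^n\sigma_i^tX_i^t,\qquad\xi_t=\|V_t\|^2\le n,\qquad
\kappa=\lambda T.
\]
By (\ref{eq:rad}) it suffices to show that
\begin{equation}\label{eq:goal}
\E\sup_{W\in\cW}\sum_t\ip{w_t}{V_t}\le cTr.
\end{equation}
Projecting the inputs onto the first $d$ vectors of an orthonormal basis
preserves the hypotheses, and the left side converges as $d\to\infty$ by bounded
convergence. We may thus assume that the inputs lie in a finite dimensional
subspace. Applying (\ref{eq:moments}) conditionally on the inputs gives
\[
\E\big[e^{5\xi_t}Q_{V_t}\big]\preceq\sum_{m\ge0}(m+1)\Big(\frac58\Big)^m\,
\frac{\E_{\mu_t}Q_X}{16}\preceq\E_{\mu_t}Q_X .
\]
Summing over $t$ and taking traces shows that Theorem \ref{thm:weighted}
applies. Let $b_t$ be its weights and $\Theta=\ln(\frac1T\sum_te^{b_t})$. Then
$\Theta\ge1$, $\E\sqrt\Theta\le c$ and $b_t\le\ln T+\Theta$. By Jensen's
inequality $\frac1T\sum_te^{b_t/\Theta}\le e$, and so
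\begin{equation}\label{eq:admissible}
\sum_t\exp\big(\max\{1,b_t/\Theta\}\big)\le2eT\le6T.
\end{equation}
Let $S=\{t:b_t>2\Theta\kappa e^{-\xi_t}\}$ and write
\[
\sum_t\ip{w_t}{V_t}=\Big\langle\bar w,\sum_tV_t\Big\rangle
+\sum_{t\notin S}\ip{w_t-\bar w}{V_t}+\sum_{t\in S}\ip{w_t-\bar w}{V_t}.
\]
By (\ref{eq:basic}) the first term is at most $\sqrt T\,r\|\sum_tV_t\|$, which
has expectation at most $Tr$.

For $t\notin S$ we have $\kappa e^{-\xi_t}+b_t\le3\Theta\kappa e^{-\xi_t}$, so
Theorem \ref{thm:weighted} gives
$\sum_{t\notin S}e^{\xi_t}Q_{V_t}\preceq3c_0\Theta\kappa I$. Put
\[
a_t=\max\{1,\xi_t/\Theta\},\qquad
x_t=\frac{V_t\,\mathbf{1}\{t\notin S\}}{\sqrt{9c_0\Theta a_t}}.
\]
Then $a\in\cA$ by (\ref{eq:admissible}), since $\xi_t\le\min\{b_t,n\}$. Also
$\|x_t\|\le1$, and $\sum_te^{a_t}Q_{x_t}\preceq\kappa I$ because
$e^{a_t}\le3e^{\xi_t}$. The second term is therefore at most
$\sqrt{9c_0\Theta}\,T\Omega_2(W)$.

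It remains to bound the third term. If $\ln T>4n$, the hypothesis
$\lambda\ge e^{-n}$ gives $\kappa e^{-\xi_t}\ge Te^{-2n}\ge\sqrt T$, while
$b_t\le\ln T+\Theta\le2\Theta\sqrt T$. In this case $S$ is empty. If
$\ln T\le4n$, then $b_t\le5n\Theta$, so the numbers
$a_t'=\max\{1,b_t/(5\Theta)\}$ form an element of $\cA$ by
(\ref{eq:admissible}). For $t\in S$ we have
$\kappa e^{-\xi_t}+b_t\le10\Theta a_t'$, and hence
$\sum_{t\in S}Q_{V_t}/a_t'\preceq10c_0\Theta I$. By (\ref{eq:dual}) and
(\ref{eq:basic}) the third term is at most
\[
\sqrt{10c_0\Theta}\,\Big(\big\|(\sqrt{a_t'}\,w_t)_t\big\|_1+\sqrt{2T}\,\|\bar w\|\Big)
\le3\sqrt{10c_0\Theta}\,T\Omega_1(W).
\]
All three bounds are uniform in $W$, and (\ref{eq:goal}) follows. The hypothesis
on $n$ served only to ensure that $a_t'\le n$ whenever $S$ is nonempty. So the
same argument proves the bound with $\Omega'$ for all $n$.

\section{Proof of the remaining statements}\label{sec:rest}

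\begin{proof}[Proof of Corollary \ref{cor:iff}]
By Theorem \ref{thm:main} (i), $\cE(\cW)=o(L/\sqrt n)$ if and only if
$N(\cW)\to0$. It is therefore enough to show, for vectors in the unit ball, that
\[
\Delta(W)^2/9\le N(W)\le T^{-1/2}+2\Delta(W).
\]
Write an affine subspace as $E=v+E_0$, with $E_0$ linear and $v\perp E_0$. Let
$u_t$ be the projection of $w_t$ onto $E_0$ and $z_t=w_t-v-u_t$. Then
$\|z_t\|=\operatorname{dist}(w_t,E)$, $\|v\|\le1+\|z_t\|$ for all $t$, and
$\|U\|_1\le\sqrt{T\dim E}$. This gives the second inequality.

Conversely, take a decomposition $w_t=v+u_t+z_t$ of cost at most $\eta\in(0,1]$
in the definition of $N$. Let $K=\lfloor\eta/\lambda\rfloor$, and let $E_0$ be
spanned by the leading $K$ singular vectors of $U$ in $H$. Then
\[
\sum_t\operatorname{dist}(u_t,E_0)^2\le\frac{\|U\|_1^2}{K+1}\le\eta T.
\]
With $E=v+E_0$ we get $\Delta(W)\le2\sqrt\eta+\eta\le3\sqrt\eta$.
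\end{proof}

\begin{proof}[Proof of Remark \ref{rem:clusters}]
Let $W$ have rank at most $K$ and all $\|w_t\|\le1$. Since $\sum_ta_t\le2T$, we
have $\Omega_1'(W)\le\sqrt{2K/T}$ and $\Omega_2'(W)\le3$. Since
$a_t\le e^{a_t}$, (\ref{eq:dual}) also gives
$\Omega_2'(W)\le\sqrt{\lambda/T}\,\|W\|_1\le\sqrt{K\lambda}$. Hence
$\Omega'(W)\le c\sqrt{\min\{1,K\lambda\}}$. For $K$ orthonormal clusters of
equal size take $a_t=1$ and $x_t=\gamma w_t$ with
$\gamma^2=\min\{1,K\lambda/e\}$. This shows that
$\Omega_2(W)\ge\gamma(1-1/K)\ge\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
Put $v_t=Lw_t/\sqrt{n_t}$. For the upper bound let $A$ attain the minimum in
$\Psi(W)$, and minimize the empirical risk of the tasks in $A$ over
$\mathcal{O}(W)$. The other tasks add at most $(T-|A|)/T$ to the excess risk.
Regard $M=(v_t)_{t\in A}$ and
$D=(n_t^{-1/2}\sum_i\sigma_i^tX_i^t)_{t\in A}$ as maps $H\to\R^A$. The Gram
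matrix $DD^*$ satisfies $\E DD^*\preceq I$. By (\ref{eq:rad}), trace duality,
and the concavity and monotonicity of the trace of the square root, the tasks in
$A$ contribute at most
\[
\frac2T\,\E\|D^*M\|_1=\frac2T\,\E\tr(M^*DD^*M)^{1/2}\le\frac2T\|M\|_1 .
\]
The total is at most $2\Psi(W)$.

For the lower bound let $(u_t)$ range over the tuples in the span of the $w_t$
with $\sum_tQ_{u_t}\preceq I$. They form a compact convex set. Since
$\min\{1,x\}=\min_{\theta\in[0,1]}(1-\theta+\theta x)$, the minimax theorem and
(\ref{eq:dual}) give
\[
\max_{(u_t)}\sum_t\min\{1,\ip{v_t}{u_t}\}
=\min_{\theta\in[0,1]^T}\Big(\sum_t(1-\theta_t)+\big\|(\theta_tv_t)_t\big\|_1\Big)
\ge\frac T2\Psi(W).
\]
The last step follows by taking $A=\{t:\theta_t\ge1/2\}$. Lemma
\ref{lem:shatter} with $h=1$ now yields $\cE(\mathcal{O}(W))\ge\Psi(W)/8$.
\end{proof}

\end{document}
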